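\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof that the PRW p-value is valid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez \cite{alvarez} turned an inequality of Pelekis, Ramon and Wang (PRW) \cite{prw} into a distribution-free p-value for the mean of a bounded loss. We prove its validity from first principles. We replace the losses by coin tosses whose total has the same binomial law under every null distribution, and we bound the probability of rejection by one telescoping sum. The proof uses no concentration inequality, convex ordering or binomial tail estimate, and it needs neither the monotonicity of the p-value nor its inverse.
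\end{abstract}

\section{Introduction}

A statistic $p$ is a valid, or super-uniform, p-value if $\Prob(p\leq\delta)\leq\delta$ for all $\delta\in[0,1]$ whenever the null hypothesis holds. Methods that calibrate a predictive algorithm through multiple testing, such as \cite{ltt}, need this property in finite samples and with almost no assumptions on the losses.

Let $L_1,\dots,L_n$ be independent and identically distributed (i.i.d.) losses in $[0,1]$ with mean $R$. Write $S\coloneqq\sum_{i=1}^nL_i$ for the total loss and $\hat R\coloneqq S/n$ for the empirical risk. For a fixed $\alpha\in(0,1)$, the problem is to test
\begin{equation}\label{hyp}
H_0:R>\alpha\quad\text{vs.}\quad H_1:R\leq\alpha.
\end{equation}
The main theorem of Alvarez \cite[Theorem 2.4]{alvarez} states that an explicit function of $\hat R$, the PRW p-value, is valid for (\ref{hyp}).

The only earlier proof that we know has two stages, in line with the general strategy of \cite{rcps,ltt}. The first is a concentration inequality \cite[Theorem 1.8]{prw}, which rests on a comparison in the convex order and on a binomial tail estimate from Feller \cite[p.~151]{feller}. In the second, the bound is shown to be monotone in the threshold and in the unknown mean, and is then inverted \cite{alvarez}. Here we bound the rejection probability directly, and the concentration inequality comes out as a by-product. The Appendix compares the two proofs step by step.

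Several of our ingredients are borrowed. Replacing bounded observations by coin tosses is an old device. Schlag \cite{schlag} builds exact tests with it, and it appears in \cite[Lemma 2.1]{prw} and \cite[Theorem 1.4]{pr}. Impagliazzo and Kabanets \cite{ik} prove tail bounds by restricting an auxiliary random experiment to the bad event. The weight $k+1-j$ used below is the test function of \cite{prw}, from the family used by Bentkus \cite{bentkus}, and the ratio of consecutive binomial probabilities also underlies Feller's estimate. Our simplification lies in scaling the coins to the boundary of $H_0$, in working on the rejection event itself, and in obtaining the PRW factor by telescoping.

\section{Main results}

We first recall the p-value. Let $m\coloneqq\lceil n\alpha\rceil-1$, the largest integer strictly below $n\alpha$. For $k\in\{0,\dots,m\}$ put
$$c_k\coloneqq\frac{\alpha(n-k)}{n\alpha-k}>0,\qquad G(k)\coloneqq c_k\,\Prob\{Bin(n,\alpha)\leq k\}.$$
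The PRW p-value is
\begin{equation}\label{pval}
p_{PRW}\coloneqq
\begin{cases}
G(\lceil S\rceil)&\text{if }S<m,\\
\max\{1,G(m)\}&\text{if }S\geq m.
\end{cases}
\end{equation}
This is exactly the statistic $g\big(\min\{\hat R,\frac{\gamma(\alpha)-1}{n}\};\alpha\big)$ of \cite{alvarez}, where $\gamma(\alpha)=\lceil n\alpha\rceil$.\footnote{The statement of Theorem 2.4 in \cite{alvarez} omits the factor $1/n$ from $\hat R$. We use the sample mean, as the rest of that paper does.}

\subsection{Outline}

\begin{itemize}
\item We show that if a $Bin(n,\alpha)$ variable averages at most $k$ over an event, then the event has probability at most $G(k)$.
\item Under $H_0$, we produce such a variable for the rejection event by tossing one coin for each loss.
\end{itemize}

\begin{lemma}\label{lem}
Let $B\sim Bin(n,\alpha)$ and $k\in\{0,\dots,m\}$. If an event $A$ satisfies $\E[(k-B)\one_A]\geq0$, then $\Prob(A)\leq G(k)$.
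\end{lemma}

\begin{proof}
Write $b_j\coloneqq\Prob(B=j)$, so that $b_{-1}=0$. For $0\leq j\leq k$,
$$\frac{b_{j-1}}{b_j}=\frac{j(1-\alpha)}{(n-j+1)\alpha}\leq\frac{k(1-\alpha)}{(n-k)\alpha}=1-\frac1{c_k},$$
that is, $b_j\leq c_k(b_j-b_{j-1})$. Therefore
$$\Prob(A)\leq\E[(k+1-B)\one_A]\leq\sum_{j=0}^k(k+1-j)\,b_j\leq c_k\sum_{j=0}^k(k+1-j)(b_j-b_{j-1})=c_k\sum_{j=0}^kb_j.$$
The first step is the hypothesis, and the second bounds $(k+1-B)\one_A$ by the positive part of $k+1-B$. In the last step, each $b_j$ collects the coefficient $(k+1-j)-(k-j)=1$.
\end{proof}

We can now prove the theorem of Alvarez, including the boundary case $R=\alpha$.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, and let $L_1,\dots,L_n$ be i.i.d. random variables in $[0,1]$ with mean $R\geq\alpha$. Then $\Prob(p_{PRW}\leq\delta)\leq\delta$ for every $\delta\in[0,1]$. In particular, $p_{PRW}$ is a valid p-value for $H_0:R>\alpha$.
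\end{theorem}

\begin{proof}
We may assume that $\delta<1$ and that $A\coloneqq\{p_{PRW}\leq\delta\}$ is non-empty. By (\ref{pval}), on $A$ we have $\lceil S\rceil\leq m$ and $G(\lceil S\rceil)\leq\delta$. Let $k$ be the largest value that $\lceil S\rceil$ takes on $A$. Then $G(k)\leq\delta$, and $S\leq k$ on $A$.

Take i.i.d. uniform variables $U_1,\dots,U_n$ on $[0,1]$, independent of the losses, and set
$$B\coloneqq\sum_{i=1}^n\one\{U_i\leq\alpha L_i/R\}.$$
The summands are independent. Since $0\leq\alpha L_i/R\leq1$, each has mean $\E[\alpha L_i/R]=\alpha$, so $B\sim Bin(n,\alpha)$. Also $\E[B\mid L_1,\dots,L_n]=\alpha S/R\leq S$. As $A$ is determined by the losses,
$$\E[(k-B)\one_A]\geq\E[(k-S)\one_A]\geq0.$$
Lemma \ref{lem} gives $\Prob(A)\leq G(k)\leq\delta$.
\end{proof}

\section{A comment on the PRW inequality and on dependent losses}

The second paragraph of the last proof applies equally to the event $A=\{S\leq k\}$. Taking $\alpha=R\in(0,1)$, we obtain
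$$\Prob(S\leq k)\leq\frac{R(n-k)}{nR-k}\,\Prob\{Bin(n,R)\leq k\}\qquad\text{for all integers }0\leq k<nR.$$
This is the form of the PRW inequality on which \cite{alvarez} is based. It includes the endpoint $k=0$, which is treated there by a separate argument.

Independence was used only to identify the law of $B$. In fact, Theorem \ref{main} holds for any losses in $[0,1]$ such that
$$R_i\coloneqq\E[L_i\mid L_1,\dots,L_{i-1}]\geq\alpha\quad\text{almost surely, for }i=1,\dots,n.$$
To see this, use the coins $\one\{U_i\leq\alpha L_i/R_i\}$. Given $(L_j,U_j)_{j<i}$, the $i$-th coin equals $1$ with probability $\E[\alpha L_i/R_i\mid L_1,\dots,L_{i-1}]=\alpha$. The coins are therefore i.i.d., and their sum $B$ is $Bin(n,\alpha)$. Moreover $\E[B\mid L_1,\dots,L_n]=\sum_i\alpha L_i/R_i\leq S$, so the rest of the proof is unchanged. Related binomial comparisons for martingales are proved in \cite{bentkus,pr}.

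\section*{Appendix}

The table lists the steps of the earlier proof and what takes their place in Section 2.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\hline
Earlier proof & Present proof\\
\hline
Convex comparison with Bernoulli variables, and its stability under convolution \cite[Lemmas 2.1, 3.1, Theorem 1.6]{prw}
& Linearity of expectation on the event $A$.\\
Expansion into binomial tails, Feller's estimate for each tail, and comparison of the resulting factors \cite[Theorem 1.8]{prw}
& One ratio bound and one telescoping sum.\\
Extension to the endpoint, and passage to the lower tail \cite[Appendix, Corollary 2.1.1]{alvarez}
& Not needed.\\
Monotonicity in the threshold \cite[Lemma 2.2]{alvarez}
& Not needed, since only the inclusion $A\subseteq\{S\leq k\}$ is used.\\
Monotonicity in the mean \cite[Lemma 2.3]{alvarez}, which uses the stochastic ordering of binomial laws
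& The factor $\alpha/R$ in the coins.\\
A generalized inverse, attainment of its supremum, and two cases for $\delta$ \cite[Appendix, Theorem 2.4]{alvarez}
& The largest element of a finite set of integers.\\
\hline
\end{tabular}
\end{center}

\end{document}
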